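# Scale Alone Can Destabilize KL-Regularized Training on Enriched Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Enriching rollouts without importance correction distorts the policy gradient. Kim and Barke (2026) divide this distortion into scale, rotation, and variance, and interpret scale as a change in the KL coefficient. We show how far that interpretation extends from one update to a training run. We study exact expected updates with binary rewards, an exact KL gradient, and a filter that discards only wrong responses, so that scale is the only distortion.

First, with a small KL coefficient and a very sparse initial policy, an arbitrarily weak filter can make a two-token tabular policy alternate forever between nearly always succeeding and nearly always failing. Second, for fully expressive policies and fixed filters, the unique stationary point is locally stable whenever the initial odds of success exceed $1/(8e^9)$, and this constant is sharp. Third, with parameters shared across tokens and a small KL coefficient, training can approximate any smooth flow on a closed manifold, including chaotic flows, on an attractor reached from the initial policy.

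## 1 Introduction

Reinforcement learning with verifiable rewards makes little progress when correct responses are rare. Enrichment addresses this by drawing rollouts from a policy $q_\theta$ that succeeds more often than the trained policy $\pi_\theta$. If importance weights are omitted, the true gradient $g$ is replaced by $u$:

$$
g=\mathbb E_{x\sim\pi_\theta}[R(x)\nabla\log\pi_\theta(x)],\qquad
u=\mathbb E_{x\sim q_\theta}[R(x)\nabla\log\pi_\theta(x)]. \tag{1}
$$

Kim and Barke (2026) separate the bias of $u$ into *scale*, which is parallel to $g$, and *rotation*, which is perpendicular to it. Scale appears to be the benign part. If $u=\alpha g$ and training uses a penalty $\lambda K$, the update is

$$
\alpha g-\lambda\nabla K=\alpha\big(g-(\lambda/\alpha)\nabla K\big). \tag{2}
$$

They read this as optimizing an objective with KL coefficient $\lambda/\alpha$, and illustrate it with runs at constant $\alpha$.

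An actual guide, however, cannot hold $\alpha$ at a constant above one across all policies, because the enriched success probability cannot exceed one. The scale moves as the policy learns. This raises the question we study:

*If enrichment only rescales the reward gradient, does training still behave like optimization?*

In general it does not. We consider guides that resample some wrong responses and keep every correct one (Section 2). They have no rotation and never lower the success rate. Even so, they can cause endless cycles of learning and collapse in the tabular model of Kim and Barke (Section 3.1). For fully expressive policies, we find the exact initial sparsity at which local instability becomes possible (Section 3.2). With shared parameters, training can approximate any smooth flow on a closed manifold (Section 3.3).

Equation (2) holds at every step of every example. What fails is its extension to a description of the run. Our results concern expected updates on constructed tasks, and we make no claim about how often these effects occur in language models.

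## 2 How a Filter Changes Learning

**Setting and notation.** There are finitely many responses, with rewards $R(x)\in\{0,1\}$, and both values occur. Write $J(\theta)=\mathbb E_{\pi_\theta}R$, so that $g=\nabla J$. The penalty is $K(\theta)=D_{\rm KL}(\pi_\theta\|\pi_0)$, where $\pi_0=\pi_{\theta_0}$ is the initial policy, and its coefficient is $\lambda>0$.

A policy class is *fully expressive* if $\theta\mapsto\pi_\theta$ is a diffeomorphism from a Euclidean space onto the strictly positive distributions over responses. The tabular autoregressive policy, with one row of softmax logits per prefix, is an example once each row is normalized to sum to zero. Training preserves this normalization.

### 2.1 Explaining a sound filter as pure scale

A *sound filter* accepts a response $x$ with probability $b(x)\in[0,1]$, where $b(x)=1$ whenever $R(x)=1$. Discarding programs that fail to compile is an example. Unless stated otherwise, $b$ is fixed throughout training.

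The enriched policy samples from $\pi_\theta$ until a response is accepted. With $P(\theta)=\mathbb E_{\pi_\theta}b$, this gives $q_\theta=b\,\pi_\theta/P$. Every correct response is oversampled by the same factor $\alpha=1/P\ge1$, so $u=\alpha g$ exactly.

As in Kim and Barke's scale experiment, we use expected updates and the exact KL gradient. In the small-step limit, uncorrected training is

$$
\dot\theta=\alpha(\theta)\nabla J(\theta)-\lambda\nabla K(\theta),\qquad \theta(0)=\theta_0. \tag{3}
$$

Corrected training is the same equation with $\alpha=1$.

**Example 1 (Equal success, unequal scale).** Take one correct response, one accepted wrong response, and one rejected wrong response. Probabilities $(0.01,0.09,0.90)$ give $\alpha=10$, while $(0.01,0.49,0.50)$ give $\alpha=2$. The scale depends on how the policy fails, as well as how often.

### 2.2 What remains of the modified objective

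**Proposition 1.** *Consider a fully expressive policy and a sound filter.*

1. *The right side of (3) is a gradient field if and only if $b$ is constant on wrong responses.*
2. *There is exactly one stationary point $\theta_*$. Its policy is $\pi_*\propto\pi_0e^{LR}$, where $L=\alpha(\theta_*)/\lambda$.*

The proof is in Appendix A. The stationary policy is exactly the optimum for KL coefficient $\lambda/\alpha(\theta_*)$, as (2) suggests. The remaining issue is whether training reaches it.

## 3 The Effects of a Moving Scale

### 3.1 Cycles: repeated learning and collapse

Consider the tabular policy on $\{0,1\}^2$. Only `00` is correct. The filter rejects `01` with probability $\varepsilon$ and accepts everything else.

**Theorem 1.** *Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1/4)$. For every sufficiently small $\lambda$, there is an initial policy for which (3) approaches a periodic orbit and*

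$$
\liminf_{t\to\infty}J(\theta_t)<\delta,\qquad
\limsup_{t\to\infty}J(\theta_t)>1-\delta.
$$

*Both inequalities also hold for discrete updates with any sufficiently small constant step size. If $\alpha(\theta)$ is replaced by any positive constant, the flow converges.*

For $\varepsilon<1$, the scale stays in $[1,1/(1-\varepsilon)]$. The reward gradient can therefore have the right direction and an arbitrarily small relative error. The initial success probability in this construction is $e^{-\Theta(1/\lambda)}$.

To see the mechanism, regard the first token `0` as attempting the problem. More attempts produce more rejections, which raise $\alpha$ and encourage further attempts. Once the second token is learned, rejections become rare and $\alpha$ falls. The KL term then suppresses attempts, which lowers $\alpha$ again. Appendix B proves that the resulting cycle covers almost the whole range of $J$.

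**Example 2 (A cycle with explicit constants).** Allow 60 second tokens after `0`. Thirty are correct, and the other thirty are always rejected. Let $\pi_*$ attempt with probability $3/5$, succeed on an attempt with probability $2/5$, and be uniform within each group. Set $\pi_0\propto\pi_*e^{-12R}$ and $\lambda=25/192\approx0.13$. The initial success probability is about $2\times10^{-6}$, and (3) approaches a nonconstant periodic orbit (Appendix B).

### 3.2 Sparsity: when the stationary point can repel

Both examples start with rare successes. This is necessary for a repelling stationary point, and the boundary can be found exactly. Write $O_0=J(\theta_0)/(1-J(\theta_0))$ for the initial odds of success.

**Theorem 2.** *Let $O_c=1/(8e^9)\approx1.54\times10^{-5}$.*

1. *If $O_0>O_c$, then $\theta_*$ is locally exponentially stable, for every fully expressive policy class, sound filter, and $\lambda>0$.*
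2. *For every $O_0\in(0,O_c)$, there are a fully expressive log-linear policy on three responses, a sound filter, and a $\lambda>0$ for which $\theta_*$ is a source. The parameters then converge from no other starting point.*

The threshold does not depend on the response length or vocabulary size. For comparison, the controlled SMC experiment of Kim and Barke uses a base success rate of $10^{-5}$, just below it. The proof is in Appendix A.

### 3.3 Universality: following a prescribed flow

By Proposition 1, a fully expressive policy with a fixed filter cannot have two stationary points. Sharing parameters removes this restriction.

A *unigram task* draws $l$ tokens independently from one distribution $\operatorname{softmax}(\theta)$. A response is correct when its first token is `0`. A *frequency filter* rejects a wrong response with a probability determined by the frequencies of its other tokens. Such a filter is fixed and sound.

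**Theorem 3.** *Let $X$ be a smooth vector field on a compact manifold $M$ without boundary, of dimension $d\ge1$. Let $\varphi:M\to(0,1)$ be smooth. Fix $\varepsilon\in(0,1)$, $\eta>0$, and $\Lambda>0$ such that*

$$
\Lambda\,\big(\max\operatorname{logit}\varphi-\min\operatorname{logit}\varphi\big)<\varepsilon\,(1-\max\varphi). \tag{4}
$$

*There are a unigram task with $2d+2$ token types and some length $l$, an initial policy, and a frequency filter with rejection probabilities at most $\varepsilon$, with the following property. For $\lambda=\Lambda/l$, there are a $C^1$ embedding $\Theta$ of $M$ into parameter space, a $C^1$ vector field $Y$ on $M$, and $\tau>0$ such that:*

1. *$\|Y-X\|_{C^1}<\eta$ and $\|J\circ\Theta-\varphi\|_\infty<\eta$.*
2. *$\Theta(M)$ is attracting, and $\Theta(\xi_{\tau t})$ solves the differential equation in (3) for every orbit $\xi_t$ of $Y$.*
3. *Training from $\theta_0$ satisfies $\|\theta_t-\Theta(\xi_{\tau t})\|\to0$ for one such orbit.*

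*Corrected training on the same task converges.*

Thus we may prescribe, up to a small error, both the long-run dynamics and how they appear in the learning curve.

**Example 3 (Chaos with eight token types).** Let $X$ be the suspension of a hyperbolic automorphism of the two-torus, so $d=3$. This flow is structurally stable (Anosov, 1967). For small $\eta$, training therefore approaches an attractor with positive topological entropy.

The proof, in Appendix C, treats $\alpha$ as a scalar control. Wrong tokens with different probabilities respond at different speeds, so their logits record the recent history of that control. The filter reads this record from token frequencies and feeds it back through $\alpha$.

The theorem also holds for a one-token tabular policy with $\lambda=\Lambda$, provided the filter may consult $l-1$ fresh samples from the policy before each decision. The training equations are identical.

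## 4 Discussion and Related Work

**Implicit objectives.** The closest work is Section 2.2.1 of Kim and Barke (2026). They note that reward reweighting generally changes during training, but their scale analysis holds $\alpha$ constant. Davis and Recht (2025) interpret several algorithms for binary rewards, including rejection sampling, as ascent on monotone functions of the success probability. That is the case where $\alpha$ depends only on $J$, and it corresponds to the positive direction of Proposition 1(1).

Sakhi et al. (2026) and Cao et al. (2026) also analyze off-policy updates and the role of importance weights. Mousavi-Hosseini and Erdogdu (2026) prove guarantees for unregularized, uncorrected updates under a margin assumption. Our examples need regularization: when $\lambda=0$, a positive scale only changes the speed along a gradient trajectory.

**Failure to converge.** Nota and Thomas (2020) show that a common biased policy update is not a gradient. Agrawal et al. (2026) observe collapse when guided rollouts are left uncorrected. Andrade et al. (2021) show that learning in matrix games can approximate arbitrary dynamics. We know of no earlier cycling or universality result for a single learner whose reward gradient is distorted only by a filter's positive scale.

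**Feedback and embedding.** The mechanism in Theorem 1 is a relaxation oscillation of van der Pol type. Obtaining universal dynamics by feeding a readout back into a fixed system is an idea of Maass et al. (2007). Our proof also uses Takens's embedding theorem, persistence of invariant manifolds, Gramian feedback (Kleinman, 1970; Komornik, 1997), and patched feedback (Ancona and Bressan, 1999).

**Scope.** We do not analyze sampling noise, reward baselines, or KL gradients estimated from enriched samples. The stability guarantee in Theorem 2 is local. We leave open whether a fixed sound filter can produce chaos in a tabular policy.

## 5 Conclusion

For a sound filter and a fully expressive policy, the modified KL coefficient correctly identifies the stationary policy. With sufficiently sparse successes, however, training may never approach it. The absence of rotation is therefore not enough to justify omitting correction. For filters, correction is simple: draw a fixed number of responses and divide by the number drawn, including those rejected.

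## A The Stationary Point and Its Stability

### A.1 Proof of Proposition 1

**Existence of an objective.** The field is a gradient exactly when the one-form $dJ/P$ is closed, that is, when $dP\wedge dJ=0$. Both $P$ and $J$ are affine functions on the simplex, and $J$ is nonconstant. The condition therefore says that $b$ is an affine function of $R$. Equivalently, $b$ is constant on wrong responses.

**Uniqueness.** By full expressiveness, stationarity means that $\alpha R(x)-\lambda\log(\pi(x)/\pi_0(x))$ does not depend on $x$. Hence $\pi\propto\pi_0e^{LR}$ and $\lambda LP=1$.

Along this exponential family, $P=J+(1-J)\bar b$, where $\bar b=\mathbb E_{\pi_0}[b\mid R=0]\le1$. Thus $P$ is positive and nondecreasing in $L$. On $L\ge0$, the function $\lambda LP$ increases strictly from zero to infinity, so it equals one exactly once. ∎

### A.2 Proof of Theorem 2

**The Jacobian.** Write $\alpha_*=\alpha(\theta_*)$. Since $K=D_{\rm KL}(\pi_\theta\|\pi_*)+LJ+\text{const}$, equation (3) becomes

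$$
\dot\theta=(\alpha-\alpha_*)\nabla J-\lambda\nabla D_{\rm KL}(\pi_\theta\|\pi_*). \tag{5}
$$

For the rest of this section, evaluate all quantities at $\theta_*$. Let $F\succ0$ be the Fisher matrix. Using $\nabla\alpha=-\alpha^2\nabla P$ and $\alpha^2/\lambda=L/P$, the Jacobian of (5) is

$$
D=-\lambda\Big(F+\frac LP\,\nabla J\,\nabla P^{\top}\Big). \tag{6}
$$

The scores $S_v=v\cdot\nabla\log\pi$ range over all centered functions of the response. Consequently,

$$
\nabla P^\top F^{-1}\nabla J=\operatorname{Cov}(R,b)=J(1-P)\ge0.
$$

The matrix determinant lemma gives $\det(-D)>0$. In dimension two, $\theta_*$ is therefore a source whenever $\operatorname{tr}D>0$.

**A sufficient condition for stability.** For a direction $v$ with $\operatorname{Var}S_v=1$,

$$
-v^\top Dv/\lambda=1+\frac LP\operatorname{Cov}(R,S_v)\operatorname{Cov}(b,S_v). \tag{7}
$$

For vectors $A,B$ and a unit vector $S$,

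$$
\langle A,S\rangle\langle B,S\rangle\ge\tfrac12\big(\langle A,B\rangle-\|A\|\|B\|\big). \tag{8}
$$

To see this, normalize $A$ and $B$, and write the left side as $(\langle A+B,S\rangle^2-\langle A-B,S\rangle^2)/4$. Equality holds when $S$ is parallel to $A/\|A\|-B/\|B\|$.

Apply (8) to the centered versions of $R$ and $b$, using $\operatorname{Var}b\le P(1-P)$. With $\sigma=\sqrt{J(1-P)/P}$, we obtain

$$
-v^\top Dv/\lambda\ \ge\ 1-\frac L2\big(\sigma\sqrt{1-J}-\sigma^2\big)\ \ge\ 1-\frac{L(1-J)}8.
$$

Thus $L(1-J)<8$ implies local exponential stability.

Let $O=J/(1-J)$, so that $O_0=Oe^{-L}$. If the sufficient condition fails, then $L\ge8(1+O)$, and

$$
O_0\le Oe^{-8-8O}\le\frac1{8e^9}.
$$

This proves part 1.

**Sharpness.** Given $O_0<O_c$, let $L=\log(1/(8O_0))>9$. Take

$$
R=(1,0,0),\qquad b=(1,1,0),\qquad \pi_*=(\tfrac19,\tfrac29,\tfrac23),\qquad \lambda=3/L,
$$

and $\pi_0\propto\pi_*e^{-LR}$. The initial odds are $O_0$. Since $P=1/3$, we have $\lambda LP=1$, so $\pi_*$ is stationary.

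Here $\operatorname{Cov}(R,b)=2/27$ and $\sqrt{\operatorname{Var}R\,\operatorname{Var}b}=4/27$. Choose centered functions $S_1,S_2$, orthonormal under $\pi_*$, with $S_1$ attaining equality in (8). For $\kappa>0$, the class

$$
\pi_\theta\propto\pi_*\exp\big(\theta^{(1)}S_1+\kappa\,\theta^{(2)}S_2\big)
$$

is fully expressive. By (7), $\operatorname{tr}D=\lambda(L/9-1)+O(\kappa^2)$, which is positive for small $\kappa$. Hence $\theta_*$ is a source. A convergent trajectory must converge to a stationary point, and no other trajectory converges to a source. ∎

## B Cycles in the Tabular Model

### B.1 Proof of Theorem 1

**Construction.** Write $a=\pi(\mathtt 0)$ for the probability of an attempt and $c=\pi(\mathtt 0\mid\mathtt 0)$. Put

$$
y=\operatorname{logit}a,\qquad z=\operatorname{logit}c,\qquad r=a(1-c).
$$

Then $J=ac=a-r$ and $\alpha=1/(1-\varepsilon r)$. The row at prefix `1` never moves, because it has no reward gradient and starts at its reference value. The system is therefore planar. Appendix A applies to the three outcomes `00`, `01`, and `1*`, up to a factor of two in time.

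Set $\rho=\delta^2/8$. Define $\pi_*$ by $a_*=1/2$ and $r_*=\rho$, and take $\pi_0\propto\pi_*e^{-\alpha_*R/\lambda}$. Then $\pi_*$ is the unique stationary policy, and (5) reads

$$
\begin{aligned}
\dot y&=2a(1-a)\big[(\alpha-\alpha_*)c-\lambda(y-y_*)-\lambda\,\mathrm{kl}(c\|c_*)\big],\\
\dot z&=2ac(1-c)\big[\alpha-\alpha_*-\lambda(z-z_*)\big],
\end{aligned} \tag{9}
$$

where $\mathrm{kl}$ is the binary KL divergence. None of $\alpha_*,y_*,z_*$ depends on $\lambda$.

**Bounding the trajectories.** Since $\alpha\ge1$, we have $\dot z>0$ on any sufficiently low line $z=z_-$. Above that line, $\alpha\le1/c$ is bounded, so $\dot z<0$ on any sufficiently high line $z=z_+$.

Between these lines, every term in the first bracket of (9) is bounded except $-\lambda y$. There are therefore arbitrarily large boxes on whose boundaries the field points strictly inward.

The same argument applies to constant $\alpha$. In that case we have a bounded gradient trajectory and a unique critical point, so training converges.

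**Coordinates along a repelling arc.** Let

$$
\Gamma=\{r=\rho,\ \ \delta/2\le a\le1-\delta/2\}.
$$

This arc contains the stationary point. One endpoint has $J<\delta$, and the other has $J>1-\delta$. On $\Gamma$ we have $a(1-a)^2>\rho$, and so

$$
c(1-c)<\rho/a<(1-a)^2. \tag{10}
$$

Define $I=y+e^y-z-e^z$, so that $dI=dy/(1-a)-dz/(1-c)$. Along $\Gamma$,

$$
\frac{dI}{da}=\frac1{a(1-a)^2}-\frac1{ac(1-c)}<0.
$$

Since also $dr\ne0$, the pair $(I,r)$ is a coordinate system near $\Gamma$.

Use the identity $\mathrm{kl}(c\|c_*)=c(z-z_*)+\log\frac{1-c}{1-c_*}$ in (9). The reward terms cancel in $\dot I$, leaving

$$
\dot I=2\lambda a\log\frac{2\rho(1-a)}r,\qquad
\dot r=(\alpha-\alpha_*)H+\lambda E. \tag{11}
$$

Here $H=2a^2c(1-c)\,[(1-a)^2-c(1-c)]$, and $E$ is smooth and independent of $\lambda$.

By (10), $H>0$ on $\Gamma$. Moreover, $\alpha-\alpha_*$ vanishes at $r=\rho$ and has positive derivative in $r$. At the endpoint $a=\delta/2$, where $I$ is largest, $\dot I>0$. At the other endpoint, $\dot I<0$.

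Choose $\beta>0$ small, independently of $\lambda$, and let $\mathcal B=I(\Gamma)\times[\rho-\beta,\rho+\beta]$ in these coordinates. We may arrange that $\partial_r[(\alpha-\alpha_*)H]>0$ on $\mathcal B$, and that $\dot I$ keeps its signs on the two sides of constant $I$.

For all sufficiently small $\lambda$, equation (11) then gives two facts:

- The field points strictly outward on every side of $\mathcal B$.
- Its divergence in $(I,r)$ is positive throughout $\mathcal B$.

**Every cycle surrounds the arc.** The stationary point has positive trace, so it is a source by Appendix A.2. Every other forward trajectory is bounded and has no stationary point in its limit set. By the Poincaré–Bendixson theorem, that limit set is a periodic orbit.

The rectangle $\mathcal B$ is invariant in backward time. A periodic orbit that met it would lie entirely inside it, which positive divergence excludes. On the other hand, every planar periodic orbit surrounds a stationary point. Each periodic orbit therefore surrounds all of $\mathcal B$, including both endpoints of $\Gamma$.

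The function $J=ac$ has no critical points in $(y,z)$. Its extreme values on the enclosed disk are attained on the orbit. This proves the two inequalities for the flow.

**Discrete updates.** For small $\lambda$, the initial point lies outside $\mathcal B$, since $J(\theta_0)\to0$. Let $\mathcal A$ be a large inward-pointing box containing $\theta_0$ and $\mathcal B$, with the interior of $\mathcal B$ removed.

Discrete training is Euler's method for (9). The field points strictly into the compact set $\mathcal A$ across every side, so sufficiently small steps preserve $\mathcal A$.

Every flow trajectory in $\mathcal A$ visits both $\{J<\delta\}$ and $\{J>1-\delta\}$. By compactness, it does so within a uniform time and with a uniform margin. Euler's method converges uniformly on that time interval. Applying this from every iterate proves the discrete claim. ∎

### B.2 Verification of Example 2

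Symmetry within the two groups is preserved. The dynamics are therefore (9) with $\varepsilon=1$ and with the second equation divided by 30. This division does not affect boundedness, uniqueness of the stationary point, or the sign of the Jacobian determinant.

At $a=3/5$ and $c=2/5$, we have $P=16/25$, so $\lambda LP=1$ for $L=12$. The trace satisfies

$$
\frac{\operatorname{tr}D}{2\lambda}
=a(1-a)\Big[\frac LPa(1-a)c(1-c)-1\Big]-\frac{ac(1-c)}{30}\Big[\frac LPac(1-c)+1\Big]
=0.0192-0.01776>0.
$$

The stationary point is a source, and the Poincaré–Bendixson theorem applies. ∎

## C Realizing a Prescribed Flow

We prove Theorem 3 using two published results. We write $X\omega$ for the derivative of $\omega$ along $X$.

**Embedding** (Takens, 1981, Theorem 3). On a compact $d$-manifold, the map $(\omega,X\omega,\dots,X^{2d}\omega)$ is an embedding for a generic $C^{2d+1}$ pair $(X,\omega)$.

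**Persistence** (Fenichel, 1971; Hirsch et al., 1977). Consider a compact invariant manifold without boundary. Suppose the linearized flow contracts its normal bundle as $Ce^{-\mu t}$ and changes tangent lengths by factors at most $Ce^{\mu'|t|}$, where $\mu'<\mu$. Then every sufficiently $C^1$-close field has a $C^1$-close invariant manifold. This manifold attracts a fixed neighborhood, and each orbit there is asymptotic to an orbit on it. If $m\mu'<\mu$ and the fields form a smooth family, the manifolds are $C^m$ jointly in the point and the parameter.

Put $n=2d+1$ and $\omega=\operatorname{logit}\varphi$. Embeddings form an open set, so after an arbitrarily small smooth perturbation of $(X,\omega)$ we may assume that

$$
\mathcal E=(\omega,X\omega,\dots,X^{n-1}\omega)
$$

is an embedding. The strict inequality (4) is preserved.

### C.1 The scale as a control

Use tokens $0,\dots,n$, with logits in the $n$-dimensional space $\Sigma=\{\theta:\sum_i\theta^{(i)}=0\}$. Let $p_\theta=\operatorname{softmax}(\theta)$, so $J=p_\theta(0)$.

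Fix distinct positive numbers $f_1,\dots,f_n$ summing to one. Let $e(w)\in\Sigma$ be the centered version of $(w,\log f_1,\dots,\log f_n)$. Then $\operatorname{logit}J(e(w))=w$. The derivative $e'$ is the centered indicator of token $0$.

By (4), we can choose $\bar w$ such that

$$
1<\Lambda(w-\bar w)<1+\varepsilon(1-\max\varphi)
\qquad\text{for all }w\in[\min\omega,\max\omega]. \tag{12}
$$

Take $\theta_0=e(\bar w)$. For any length $l$, setting $\lambda=\Lambda/l$ gives $\lambda K=\Lambda D_{\rm KL}(p_\theta\|p_{\theta_0})$.

For now, suppose that wrong responses are rejected with probability $\varepsilon s$, where we may choose $s\in[0,1]$ freely. Then $\alpha=1/(1-\varepsilon s(1-J))$. After rescaling time by $\Lambda$, training is

$$
\dot\theta=\Phi(\theta,w):=-\nabla_\theta D_{\rm KL}(p_\theta\|p_{e(w)}),
\qquad w=\bar w+\alpha/\Lambda, \tag{13}
$$

where the gradient holds $w$ fixed. Note that $\partial_w\Phi=\nabla J$.

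By (12), whenever $w$ is near $[\min\omega,\max\omega]$ and $\theta$ is near $e(w)$, a unique $s\in(0,1)$ produces that value of $w$. It depends smoothly on $(\theta,w)$. We call such pairs *admissible*.

**Constant controls converge.** For constant $s$, the scale depends only on $J$, so (13) is a gradient flow. It has a unique stationary point, by Proposition 1 applied to a single token.

To check boundedness, write

$$
\dot\theta^{(i)}=p_\theta(i)\,(G_i-\mathbb E_{p_\theta}G),\qquad
G_i=\frac\alpha\Lambda\mathbf 1\{i=0\}-\log\frac{p_\theta(i)}{p_{\theta_0}(i)}.
$$

We have $\mathbb E_{p_\theta}G\le1/(\Lambda(1-\varepsilon))$, and $p_\theta(i)\le\exp\theta^{(i)}$ on $\Sigma$. Hence a sufficiently negative coordinate increases. The coordinates are bounded below and sum to zero, so the trajectory is bounded and converges. The case $s=0$ proves the claim about corrected training.

**Controllability.** Let $p=p_{e(w)}$. On $\Sigma$, the matrix

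$$
A(w)=D_\theta\Phi(e(w),w)=-(\operatorname{diag}p-pp^\top)
$$

is symmetric and negative definite. We claim that $e',Ae',\dots,A^{n-1}e'$ form a basis.

Otherwise, the orthogonal complement of their span contains an eigenvector $v\in\Sigma$. Orthogonality to $e'$ gives $v_0=0$. The eigenvector equations are

$$
p(i)\,(v_i-p\cdot v)=\mu v_i.
$$

Taking $i=0$ shows that $p\cdot v=0$. Since $p(1),\dots,p(n)$ are distinct, $v$ has at most one nonzero coordinate. Its coordinates sum to zero, so $v=0$, a contradiction.

Differentiating $\Phi(e(w),w)=0$ gives $\nabla J=-Ae'$. The pair $(A,\nabla J)$ is therefore controllable.

### C.2 Embedding the flow in the logits

Consider the driven system

$$
\dot\xi=\gamma X(\xi),\qquad \dot\theta=\Phi(\theta,\omega(\xi)).
$$

At $\gamma=0$, the graph of $e\circ\omega$ is a normally attracting manifold of stationary points. For small $\gamma$, persistence gives an invariant graph $\Theta_\gamma$, of class $C^{n+5}$ in $(\xi,\gamma)$. It satisfies

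$$
\gamma\,X\Theta_\gamma=\Phi(\Theta_\gamma,\omega). \tag{14}
$$

We show that $\Theta_\gamma:M\to\Sigma$ is an embedding for small $\gamma>0$.

Expand $\Theta_\gamma=\sum_{j<n}\gamma^jC_j+O(\gamma^n)$ in $C^1(M)$, where $C_0=e\circ\omega$. Comparing powers in (14) gives

$$
A(\omega)\,C_j=XC_{j-1}-\sum_{k\ge2}\frac1{k!}
\sum_{\substack{i_1+\dots+i_k=j\\ i_1,\dots,i_k\ge1}}
D_\theta^k\Phi(e(\omega),\omega)[C_{i_1},\dots,C_{i_k}].
$$

By induction, $C_j=T_j(\omega,X\omega,\dots,X^j\omega)$, where $T_0=e$ and, for $j\ge1$:

- $T_j(w_0,\dots,w_j)$ is a polynomial in $w_1,\dots,w_j$, with coefficients smooth in $w_0$.
- It is homogeneous of degree $j$ when $w_i$ has weight $i$.
- Its only linear term is $A(w_0)^{-j}e'\,w_j$.

Set $T=\sum_{j<n}T_j$. Homogeneity gives

$$
\Theta_\gamma=T(\omega,\gamma X\omega,\dots,\gamma^{n-1}X^{n-1}\omega)+O(\gamma^n)
\quad\text{in }C^1(M). \tag{15}
$$

At $(w,0,\dots,0)$, the columns of $DT$ are $e',A^{-1}e',\dots,A^{-(n-1)}e'$. They form a basis by C.1. Also, $T(w,0,\dots,0)=e(w)$ is injective. Thus $T$ is a diffeomorphism near the compact segment of this axis with $w\in[\min\omega,\max\omega]$.

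Apply $T^{-1}$ to (15), and divide coordinate $j$ by $\gamma^j$ for $j=0,\dots,n-1$. The result is $\mathcal E+O(\gamma)$ in $C^1$, which is an embedding. Hence $\Theta_\gamma$ is an embedding.

Fix $\gamma>0$ small enough for this conclusion and the estimates below, and put $\mathcal N=\Theta_\gamma(M)$. We have $J\circ\Theta_\gamma=\varphi+O(\gamma)$, and every pair $(\Theta_\gamma(\xi),\omega(\xi))$ is admissible.

### C.3 Making the embedded flow attract

Let $\Pi$ be the nearest-point projection onto $\mathcal N$, defined near $\mathcal N$. Set $w^\circ=\omega\circ\Theta_\gamma^{-1}\circ\Pi$. By (14), the field $\Phi(\theta,w^\circ(\theta))$ preserves $\mathcal N$ and induces $\gamma X$ on it. We now add a feedback term that vanishes on $\mathcal N$ and contracts its normal directions.

Fix an orbit $\zeta_t$ in $\mathcal N$. Identify the normal spaces $\Sigma/T_{\zeta_t}\mathcal N$ with one another using the linearized flow. An additional input $v$ in $w$ then changes a normal displacement $\nu$ according to

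$$
\dot\nu=h(t)\,v,
$$

where $h(t)$ represents the class of $\nabla J(\zeta_t)$.

This system is controllable on every interval of length one. Indeed, on such an interval, $(D_\theta\Phi,\nabla J)$ is within $O(\gamma)$ of a constant controllable pair from C.1. Its controllability Gramian is therefore invertible for small $\gamma$, uniformly over $M$. Controllability survives both the feedback $w^\circ$ and passage to the quotient.

It follows that

$$
Q(t)=\int_t^{t+1}(1+t-t')\,h(t')h(t')^\top dt'
$$

is positive definite. Differentiation gives $\dot Q\succeq-hh^\top+Q$.

Choose $v=-h^\top Q^{-1}\nu$, and let $W=\nu^\top Q^{-1}\nu$. Then

$$
\dot W=-2v^2-\nu^\top Q^{-1}\dot Q\,Q^{-1}\nu\le-v^2-W\le-W. \tag{16}
$$

Viewed on the normal space at $\zeta_t$, both $h$ and $Q$ depend only on the point $\zeta_t$. We may therefore define $v(\theta)$ and $W(\theta)$ near $\mathcal N$ by taking base point $\Pi\theta$ and displacement $\nu=\theta-\Pi\theta$. These functions are at least $C^3$.

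Use the control $w=w^\circ+v$, which is admissible near $\mathcal N$. By (16), the normal contraction rate is at least $1/2$, while tangent rates are $O(\gamma)$. Thus $\mathcal N$ satisfies the hypothesis of the persistence theorem. The nonlinear remainder in (16) is $O(\|\theta-\Pi\theta\|^3)$, so

$$
\dot W\le-W/2
\quad\text{on a small tubular neighborhood }\mathcal U=\{W<c_0\}. \tag{17}
$$

Call $s:\Sigma\to[0,1]$ a *rule* if it is $C^2$, is constant outside a compact set, and produces this control on some neighborhood of $\mathcal N$. A cutoff function shows that rules exist. Each rule gives a bounded vector field, under which $\mathcal N$ has an open basin of attraction.

### C.4 Reaching the attractor from the initial policy

**A time-dependent control suffices.** Fix a rule and an orbit $\xi_t$ of $X$. Choose the constant $s$ that makes $e(\omega(\xi_0))$ stationary. By C.1, it brings $\theta_0$ within $\gamma$ of that point in finite time.

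Restart the clock and use $w(t)=\omega(\xi_{\gamma t})$. Near $e(w)$, the matrix $D_\theta\Phi$ is uniformly negative definite. The distance to the solution $\Theta_\gamma(\xi_{\gamma t})$ starts at $O(\gamma)$ and therefore decreases to zero. The control stays admissible, and the trajectory enters the basin of the fixed rule in finite time.

Since that basin is open, a piecewise constant control $s(t)$ also reaches it.

**Removing the dependence on time.** We claim that if a constant control $\bar s$ carries a point $\zeta$ into the basin of a rule $s$, then $\zeta$ lies in the basin of some rule.

Assume that $\zeta$ is not already in the basin of $s$. Let $\zeta(t)$ be its orbit under $\bar s$, with $\zeta(t_1)$ in that basin. Write $\psi_t$ for the flow of $s$, and choose $t_2\ge0$ with $\psi_{t_2}(\zeta(t_1))\in\mathcal U$.

On $\psi_{-t_2}(\mathcal U)$, define $V=W\circ\psi_{t_2}$. By (17), $\dot V\le-V/2$ under $s$. For $0<c<c_0$, the set $\{V\le c\}$ is a compact, forward-invariant neighborhood of $\mathcal N$ that does not contain $\zeta$.

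By Sard's theorem, choose a regular value $c\in(V(\zeta(t_1)),c_0)$ of $t\mapsto V(\zeta(t))$. At the first point where this orbit meets $\{V\le c\}$, both controls $\bar s$ and $s$ strictly decrease $V$.

Define a new rule equal to $s$ on $\{V\le c\}$ and to $\bar s$ outside $\{V<c+\beta\}$, interpolating convexly between them. Since $\alpha$ is monotone in $s$, the interpolated field is a convex combination of the two fields. Near the crossing point, it decreases $V$ at a rate bounded away from zero, independently of $\beta$.

For small $\beta$, the orbit first enters the interpolation layer near that point and crosses it in time $O(\beta)$. It then follows $s$ and approaches $\mathcal N$. This proves the claim.

Apply the claim to the finitely many constant pieces, starting with the last. We obtain a rule $s$ whose basin contains $\theta_0$.

### C.5 Implementing the rule with a fixed filter

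Regard $s$ as a function of the token distribution $p$. It is constant near the boundary of the simplex, so it extends to a $C^2$ function on the closed simplex.

Take length $l=k+1$. Reject a wrong response with probability $\varepsilon s(\hat p)$, where $\hat p$ is the empirical distribution of its last $k$ tokens. These tokens are independent of the first, so

$$
P=1-\varepsilon(1-J)\,s_k(p),\qquad s_k(p)=\mathbb E\,s(\hat p).
$$

The Bernstein polynomials $s_k$ converge to $s$ in $C^1$. Convergence of values follows from the law of large numbers, uniformly in $p$. The derivative in the direction $\mathbf 1_i-\mathbf 1_j$ equals

$$
k\,\mathbb E\Big[s\Big(\frac{N+\mathbf 1_i}k\Big)-s\Big(\frac{N+\mathbf 1_j}k\Big)\Big],
\qquad N\sim\operatorname{Multinomial}(k-1,p),
$$

which converges uniformly to the corresponding derivative of $s$.

The time-rescaled training fields $\Phi_k$ therefore converge to the field of the rule $s$, in $C^1$ on compact sets. For large $k$, persistence gives an attracting invariant manifold $\mathcal N_k$ that is $C^1$-close to $\mathcal N$.

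Under $s$, the trajectory from $\theta_0$ enters the fixed attracting neighborhood in finite time. By continuous dependence, so does its trajectory under $\Phi_k$. That trajectory is thus asymptotic to an orbit on $\mathcal N_k$.

Finally, define

$$
\Theta=(\Pi|_{\mathcal N_k})^{-1}\circ\Theta_\gamma,\qquad
Y=\gamma^{-1}\big[D(\Theta_\gamma^{-1}\circ\Pi)\,\Phi_k\big]\circ\Theta,\qquad
\tau=\Lambda\gamma.
$$

These definitions give conclusions 2 and 3 of the theorem. As $k\to\infty$, we have $\Theta\to\Theta_\gamma$ and $Y\to X$ in $C^1$. Choosing the initial perturbation small, then $\gamma$ small, and then $k$ large gives conclusion 1. ∎
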